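\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,bm}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1:}}
\newcommand{\step}[1]{\smallskip\noindent{\bf #1:}}
\newcommand{\done}{\hfill$\Box$}

\begin{document}

\begin{center}
{\Large\bf Testable Implications of Equilibrium Bidding\\[2pt] with Interdependent Values}

\bigskip Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
This paper characterizes the smooth, full-support bid distributions that arise in a monotone equilibrium of a first-price auction with asymmetric bidders, affiliated signals and interdependent values. Every such model is observationally equivalent to one in which each value is a maximum of increasing functions of single signals. With independent signals, the characterization becomes an explicit system of differential inequalities, whose private value case is the familiar monotonicity of the quasi-inverse bidding strategy. The observational equivalence of interdependent and private values holds for two bidders and for symmetric bidders, but we show that it fails on an open set of affiliated bid distributions whenever there are three or more. Common values can then be detected from bids alone, without instruments, reserve prices or variation in the number of bidders. Equilibrium remains refutable, and for independent signals we give a finite-sample test that assumes neither symmetry nor private values.
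\end{abstract}

\section{Introduction}

In a first-price auction, a bidder's first-order condition maps each bid into an implied value. This map, the quasi-inverse bidding strategy, can be computed from the distribution of bids. Guerre, Perrigne and Vuong (2000) show that i.i.d.\ bids are consistent with a private value equilibrium exactly when it is increasing. Li, Perrigne and Vuong (2002) and Campo, Perrigne and Vuong (2003) obtain the same criterion for affiliated and for asymmetric private values, and Bajari and Ye (2003) list it among the conditions that separate competition from collusion. Liu and Vuong (2021) turn it into a test. Hsu, Li, Liu and Takahashi (2026) develop a test for a general class of symmetric games and apply it to procurement cartels.

As Hsu et al.\ (2026) point out, a rejection may be due to independence, symmetry, private values or equilibrium play. A competition authority is interested in the last of these. It therefore needs to know what equilibrium implies once the other three are relaxed, that is, in the model of Milgrom and Weber (1982) with the asymmetries allowed by Reny and Zamir (2004). We know of no earlier characterization for that model.

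One reason may be that the question appears to be settled. Laffont and Vuong (1996) show that a symmetric model with interdependent values generates the same bids as some private value model, and the result is often summarized without the symmetry qualification.\footnote{See, e.g., the opening paragraph of Gimenes and Guerre (2019).} Work on common values has accordingly relied on additional data. These include variation in the number of bidders (Athey and Haile, 2002; Haile, Hong and Shum, 2003; Compiani, Haile and Sant'Anna, 2020), ex post values or binding reserve prices (Hendricks, Pinkse and Porter, 2003; Hill and Shneyerov, 2013), and bidder-specific shifters (Somaini, 2020; Gimenes and Guerre, 2019).

This paper gives necessary and sufficient conditions for a bid distribution to be an equilibrium of the asymmetric affiliated model with interdependent values. Theorem~\ref{thm:main} shows that any increasing value function can be replaced by a maximum of increasing functions of one signal each, without changing the equilibrium bids. Private values correspond to the case in which these functions coincide. For independent signals, Theorem~\ref{thm:ind} eliminates the value function altogether and leaves $N-1$ differential inequalities per bidder.

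The conditions are strictly weaker than monotonicity. For every $N\geq3$, Theorem~\ref{thm:sep} exhibits a pure common value auction, in which the value is the sum of independent signals, whose equilibrium bids no private value model can generate. All nearby affiliated bid distributions also admit interdependent values and exclude private values. A failure of monotonicity among asymmetric bidders is thus not in itself evidence against competition. Equilibrium still has empirical content, and Theorem~\ref{thm:test} provides a test of it. For three bidders with independent signals, Theorem~\ref{thm:cv} also characterizes the pure common value model in closed form.

The reason for the gap is simple. A bidder who just wins at $b$ ties with one particular rival, and by affiliation her expected value given a tie with that rival increases in $b$. The quasi-inverse averages these rival-specific values, and the weights depend on $b$. The average can fall if weight moves toward rivals with whom a tie is worse news. The difficult part is to determine which rival-specific values can come from one increasing value function. We do this by an induction over a chain of nested boxes, which rests on the FKG inequality.

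Several ingredients come from earlier work. Our proof that first-order conditions suffice is close to the tieless single-crossing argument of Reny and Zamir (2004), who recognized that three or more asymmetric bidders require special care. Maximum-of-signals values appear as particular models in Bulow and Klemperer (2002), Bergemann, Brooks and Morris (2020) and Gimenes and Guerre (2019). What is new here is that they generate every bid distribution that the general model does. Our examples build on the drainage model of Engelbrecht-Wiggans, Milgrom and Weber (1983) and the wallet game of Klemperer (1998). Bergemann, Brooks and Morris (2017) and Syrgkanis, Tamer and Ziani (2017) study a different model, in which the information structure is unrestricted.

Section~\ref{sec:model} states the rationalization results and the test. Section~\ref{sec:ex} compares private and interdependent values in four examples, and Section~\ref{sec:con} discusses the scope of the results. Proofs are in the Appendix.

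\section{Auctions with Interdependent Values}\label{sec:model}

Throughout, ``increasing'' means weakly increasing in every argument, $\vee$ and $\wedge$ denote the componentwise maximum and minimum, and $x^+=x\vee0$.

\subsection{Monotone Equilibrium and Rationalization Result}

There are $N\geq2$ risk neutral bidders, and the highest bidder wins and pays her bid. The econometrician observes the joint distribution $\bm G$ of the bids $\bm B=(B_1,\ldots,B_N)$, including the identities of the bidders.

\begin{assumption}\label{as:g}
$\bm G$ has a strictly positive and continuously differentiable density $g$ on $[0,1]^N$.
\end{assumption}

The common support is a restriction, while the choice of $[0,1]$ is a normalization. Bids are \emph{affiliated} if
\begin{equation}\label{eq:aff}
g(\bm b\vee\bm b')\,g(\bm b\wedge\bm b')\geq g(\bm b)\,g(\bm b')\quad\text{for all }\bm b,\bm b'.
\end{equation}
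Let $M_i=\max_{j\neq i}B_j$ and $P_i(b|x)=\Pr(M_i\leq b\mid B_i=x)$. Let $p_{ij}(b|x)$ be the derivative in $b$ of $\Pr(B_j=M_i\leq b\mid B_i=x)$, and put $r_{ij}(x,b)=p_{ij}(b|x)/P_i(b|x)$. Writing $r_{ij}(b)=r_{ij}(b,b)$, define
\[
\rho_i(b)=\sum_{j\neq i}r_{ij}(b),\qquad s_{ij}(b)=\frac{r_{ij}(b)}{\rho_i(b)},\qquad \xi_i(b)=b+\frac{1}{\rho_i(b)}.
\]
The share $s_{ij}(b)$ is the probability that bidder $i$ ties with $j$, given that she ties for the highest bid at $b$. The function $\xi_i$ is the quasi-inverse. All of these objects are determined by $\bm G$.

In the economic model, bidder $i$ observes a signal $X_i$ in a compact interval, and the signals are affiliated. Her expected value given all signals is $v_i(X_1,\ldots,X_N)$, where $v_i$ is bounded, Borel and increasing. We consider equilibria in continuous and strictly increasing strategies, so each signal can be relabeled by the bid that it induces. Accordingly, $\bm G$ is \emph{rationalizable} if it is affiliated and there are bounded increasing Borel functions $v_i$ on $[0,1]^N$ such that, for every $i$ and almost every $x$,
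\begin{equation}\label{eq:br}
x\in\arg\max_{b\in\mathbb R}U_i(b|x),\qquad U_i(b|x)=E\big[(v_i(\bm B)-b)1(M_i<b)\mid B_i=x\big].
\end{equation}
Values are \emph{private} if each $v_i$ depends on $b_i$ only, and there is a \emph{pure common value} if $v_1=\cdots=v_N$. The \emph{pivotal values} of $v_i$ are
\[
w_{ij}(b)=E\big[v_i(\bm B)\mid B_i=B_j=M_i=b\big],\qquad j\neq i,\quad b\in(0,1).
\]

\begin{lemma}\label{lem:foc}
Suppose that Assumption~\ref{as:g} holds, $\bm G$ is affiliated, and $v_i$ is bounded and increasing. Then (\ref{eq:br}) holds for almost every $x$ if and only if
\begin{equation}\label{eq:foc}
\xi_i(b)=\sum_{j\neq i}s_{ij}(b)\,w_{ij}(b)
\end{equation}
for almost every $b$. In that case both conditions hold everywhere on $(0,1)$, and each $w_{ij}$ is increasing and Lipschitz with $w_{ij}(b)\geq b$. The best response is unique if $v_i$ is strictly increasing in $b_i$.
\end{lemma}

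The unknown in (\ref{eq:foc}) is an arbitrary increasing function of $N$ variables. The next lemma, which is the main technical step, reduces it to $N-1$ functions of one variable.

\begin{lemma}\label{lem:max}
Under the conditions of Lemma~\ref{lem:foc}, there are increasing functions $f_{ij}:[0,1]\to[\inf v_i,\sup v_i]$, $j\neq i$, such that the pivotal values $\tilde w_{ij}$ of
\[
\tilde v_i(\bm b)=\max_{j\neq i}f_{ij}(b_j)
\]
satisfy $\tilde w_{ij}(b)=w_{ij}(b)$ at every continuity point of $w_{ij}$.
\end{lemma}

\begin{thm}[Rationalizability with Interdependent Values]\label{thm:main}
Under Assumption~\ref{as:g}, $\bm G$ is rationalizable if and only if
\begin{itemize}
\item[] (C1) bids are affiliated, and
\item[] (C2) for every $i$ there are bounded increasing functions $f_{ij}$, $j\neq i$, such that
\[
\xi_i(b)=E\Big[\max_{j\neq i}f_{ij}(B_j)\ \Big|\ B_i=M_i=b\Big]\quad\text{for all }b\in(0,1).
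\]
\end{itemize}
Any rationalizing $v_i$ can be replaced by such a maximum with the same pivotal values and within the same bounds. Given (C1), $\bm G$ is rationalizable by private values if and only if the $f_{ij}$ can be chosen not to depend on $j$, which holds if and only if every $\xi_i$ is increasing.
\end{thm}

The last statement is the weak-inequality version of the result of Campo et al.\ (2003). The rest of the theorem identifies the class of models that takes the place of private values in the Laffont--Vuong equivalence when bidders are asymmetric.

\begin{remark}\rm
The representation does not rely on indifference. Suppose that $v_i(\bm b)=\eta_i(b_i)+v_i^0(\bm b)$, where $\eta_i$ is strictly increasing and $v_i^0$ is increasing. Applying Lemma~\ref{lem:max} to $v_i^0$ gives the equivalent value $\eta_i(b_i)+\max_{j\neq i}f_{ij}(b_j)$, under which best responses are unique.
\end{remark}

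\subsection{Independent Signals}

Suppose now that bids are independent, with marginal CDFs $G_j$ and densities $g_j$. Then $r_{ij}=r_j:=g_j/G_j$.

\begin{thm}[Rationalizability with Independent Signals]\label{thm:ind}
Suppose that Assumption~\ref{as:g} holds and bids are independent. Then $\bm G$ is rationalizable if and only if, for every $i$, there are Lipschitz functions $w_{ij}$, $j\neq i$, on $(0,1)$ such that
\begin{align}
&\sum_{j\neq i}r_j(b)\big(w_{ij}(b)-b\big)=1,\label{eq:sys1}\\
&w_{ij}'(b)\geq\sum_{k\neq i}r_k(b)\big(w_{ik}(b)-w_{ij}(b)\big)^+\quad\text{for all $j\neq i$ and almost all $b$.}\label{eq:sys2}
\end{align}
The solutions of this system are exactly the pivotal values of the rationalizing models.
\end{thm}

Inequality (\ref{eq:sys2}) says that a low pivotal value must catch up with the higher ones at a minimum speed. The reason is that a tie with $j$ slightly above $b$ includes the event that $k$ bids close to $b$. If $w_{ij}$ does not depend on $j$, the system reduces to $\xi_i'\geq0$. In general its solution set is the sharp identified set for the pivotal values.

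\subsection{Proposed Test}

Let $\bar v\geq1$ be a known upper bound on values.\footnote{A procurement auction becomes a high-bid auction after reflecting bids and costs, as in Remark~3.1 of Hsu et al.\ (2026). Nonnegativity of costs then supplies $\bar v$.} The null hypothesis is
\[
H_0:\ \bm G\text{ is rationalizable with }v_i\leq\bar v\text{ for all }i.
\]
For $\bm t=(t_j)_{j\neq i}\in[0,1]^{N-1}$, let $\Pi_i(\bm t|b)=\Pr(B_j\leq t_j\text{ for all }j\neq i\mid B_i=M_i=b)$. The next lemma restates $H_0$ as countably many inequalities that involve only the bid distribution.

\begin{lemma}\label{lem:dual}
Suppose that Assumption~\ref{as:g} holds and $\bm G$ is affiliated. Each of the following is equivalent to $H_0$.

\noindent(a) For every $i$ there is a probability measure $\mu$ on $[0,1]^{N-1}$ with $\bar v-\xi_i(b)=\bar v\int\Pi_i(\bm t|b)\,\mu(d\bm t)$ for almost every $b$.

\noindent(b) For every $i$ and every step function $\lambda$ with rational values and breakpoints,
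\[
\int_0^1\lambda(b)\big(\bar v-\xi_i(b)\big)\,db\ \leq\ \bar v\max_{\bm t}\int_0^1\lambda(b)\,\Pi_i(\bm t|b)\,db .
\]
\end{lemma}

With independent bids, (a) can be integrated so that no density appears. Define
\[
\Delta=\max_i\ \inf_\mu\ \sup_{b\in[0,1]}\Big|(\bar v-b)\prod_{j\neq i}G_j(b)-\bar v\int\prod_{j\neq i}G_j(b\wedge t_j)\,\mu(d\bm t)\Big|.
\]
Given $L$ auctions, let $\widehat\Delta$ be the same expression with the empirical CDFs $\widehat G_j$ in place of $G_j$. Since these are step functions, each infimum is the value of a finite linear program. Put
\[
c_L(\alpha)=2\bar v(N-1)\sqrt{\frac{\log(2N/\alpha)}{2L}},
\]
and reject $H_0$ when $\widehat\Delta>c_L(\alpha)$.

\begin{thm}\label{thm:test}
Suppose that Assumption~\ref{as:g} holds, bids are independent, and the $L$ auctions are i.i.d. Then $H_0$ holds if and only if $\Delta=0$. For every $L$ and all $\alpha,\beta\in(0,1)$,

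\noindent(a) under $H_0$, $\Pr(\widehat\Delta>c_L(\alpha))\leq\alpha$;

\noindent(b) if $\Delta>c_L(\alpha)+c_L(\beta)$, then $\Pr(\widehat\Delta>c_L(\alpha))\geq1-\beta$.
\end{thm}

The test is consistent against every fixed alternative in this class, although its critical value is conservative. Restricting $\mu$ to vectors with equal coordinates gives the corresponding test of private values, because $\Pi_i((t,\ldots,t)|b)=1(b\leq t)$.

\section{Examples}\label{sec:ex}

We maintain Assumption~\ref{as:g} throughout this section.

\subsection{Symmetric and Nearly Symmetric Models}

We begin with conditions under which monotonicity of $\xi_i$ remains necessary.

\begin{lemma}\label{lem:mono}
Let $\bm G$ be rationalizable and let $I\subset(0,1)$ be an interval. Then $\xi_i$ is increasing on $I$ if either (a) the shares $s_{ij}$ are constant on $I$, or (b) bids are independent and $|(\log(r_j/r_k))'|\leq\rho_i$ on $I$ for all $j,k\neq i$.
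\end{lemma}

Part (a) covers two bidders and exchangeable bids, and recovers the Laffont--Vuong equivalence. In particular, i.i.d.\ bids with a non-monotone quasi-inverse are not rationalizable by any interdependent values. By part (b), the same is true of all independent bids whose densities are sufficiently $C^1$-close to them. Interdependence can account for a decreasing quasi-inverse only where the identity of the marginal rival changes quickly.

\subsection{Drainage-Type Model}

Suppose that bids are independent and that $1/G_j$ is convex for at least two bidders $j$, as it is when $G_j$ is log-concave. Then $\bm G$ is rationalizable \emph{whatever the other $N-2$ marginals are}.

To see this, choose for each $i$ one such bidder $j\neq i$ and set $v_i(\bm b)=b_j+G_j(b_j)/g_j(b_j)$. Its derivative in $b_j$ is $(2g_j^2-G_jg_j')/g_j^2$, which has the sign of $(1/G_j)''$, so $v_i$ is increasing. Since $E[v_i\mid B_j\leq b]=b$, the pivotal values are $w_{ij}=b+1/r_j$ and $w_{ik}=b$ for $k\neq i,j$. These satisfy (\ref{eq:foc}).

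For instance, let $N=3$, $g_1=g_2=1$ and $g_3(b)=1+\frac12\sin(8\pi b)$. This distribution is rationalizable, yet $\xi_1'(1/2)=(3-\pi)/2<0$.

\subsection{Wallet Game Model}

In the previous example a bidder's value does not depend on her own signal. The next result shows that the separation does not rest on such a degeneracy.

\begin{thm}[Failure of Observational Equivalence]\label{thm:sep}
For every $N\geq3$ there is a product density $g^0$ satisfying Assumption~\ref{as:g} with the following properties.

\noindent(a) It is the equilibrium bid density of an auction with pure common value $X_1+\cdots+X_N$. The signals are independent with smooth positive densities on compact intervals, strategies are smooth and strictly increasing, and every interior signal has a unique best response.

\noindent(b) Every affiliated density in some $C^1$-neighborhood of $g^0$, including $g^0$, is rationalizable by continuously differentiable values that are strictly increasing in all signals. None of them is rationalizable by private values.
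\end{thm}

The neighborhood contains strictly affiliated densities, such as those proportional to $g^0(\bm b)\exp(\epsilon\sum_{j<k}b_jb_k)$ for small $\epsilon>0$. In the construction, one bidder is much better informed than the others. Over a range of bids, a second bidder displaces the remaining ones as her main competitor.

\subsection{Pure Common Value Model with Three Bidders}

With three bidders and a pure common value, the pivotal values are point identified. For $\{i,j,k\}=\{1,2,3\}$, define
\[
\omega_{ij}(b)=b+\frac{r_i(b)+r_j(b)-r_k(b)}{2r_i(b)r_j(b)},\qquad \omega^*=\max\{\omega_{12},\omega_{13},\omega_{23}\}.
\]

\begin{thm}\label{thm:cv}
Let $N=3$ and let bids be independent. Then $\bm G$ is rationalizable by a pure common value if and only if
\begin{equation}\label{eq:cv}
\omega_{ij}'\geq r_k\,(\omega^*-\omega_{ij})\quad\text{on $(0,1)$ whenever $\{i,j,k\}=\{1,2,3\}$.}
\end{equation}
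In that case $w_{ij}=\omega_{ij}$.
\end{thm}

Since $w_{ij}(b)\geq b$, a pure common value requires $r_k\leq r_i+r_j$. In words, no bidder wins more than half of the auctions that end at any given price. Private values impose no such limit. If $G_1(b)=b$ and $G_2(b)=G_3(b)=3b/(1+2b)$, then every $r_j$ is decreasing, so every $\xi_i$ is increasing, but $r_1>r_2+r_3$ for $b>1/2$. Together with Theorem~\ref{thm:sep}, this shows that bids alone can reject either model while being consistent with the other.

\section{Conclusion}\label{sec:con}

We have characterized equilibrium bid distributions in first-price auctions with asymmetric bidders, affiliated signals and interdependent values. The class of models that reproduces all of them has maximum-of-signals values. With three or more bidders it generates strictly more bid distributions than private values do, but not all affiliated distributions.

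The results take the set of bidders as fixed, assume a common bid support, and do not allow for unobserved auction heterogeneity. The test covers independent signals only. We have not characterized pure common values for more than three bidders, and how often the separation occurs in field data is an empirical question that we leave open.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Athey, S. and P. A. Haile (2002). Identification of standard auction models. \emph{Econometrica} 70, 2107--2140.
\item Bajari, P. and L. Ye (2003). Deciding between competition and collusion. \emph{Review of Economics and Statistics} 85, 971--989.
\item Bergemann, D., B. Brooks and S. Morris (2017). First-price auctions with general information structures: Implications for bidding and revenue. \emph{Econometrica} 85, 107--143.
\item Bergemann, D., B. Brooks and S. Morris (2020). Countering the winner's curse: Optimal auction design in a common value model. \emph{Theoretical Economics} 15, 1399--1434.
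\item Bulow, J. and P. Klemperer (2002). Prices and the winner's curse. \emph{RAND Journal of Economics} 33, 1--21.
\item Campo, S., I. Perrigne and Q. Vuong (2003). Asymmetry in first-price auctions with affiliated private values. \emph{Journal of Applied Econometrics} 18, 179--207.
\item Compiani, G., P. Haile and M. Sant'Anna (2020). Common values, unobserved heterogeneity, and endogenous entry in US offshore oil lease auctions. \emph{Journal of Political Economy} 128, 3872--3912.
\item Engelbrecht-Wiggans, R., P. R. Milgrom and R. J. Weber (1983). Competitive bidding and proprietary information. \emph{Journal of Mathematical Economics} 11, 161--169.
\item Fortuin, C. M., P. W. Kasteleyn and J. Ginibre (1971). Correlation inequalities on some partially ordered sets. \emph{Communications in Mathematical Physics} 22, 89--103.
\item Gimenes, N. and E. Guerre (2019). Nonparametric identification of an interdependent value model with buyer covariates from first-price auction bids. arXiv:1910.10646.
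\item Guerre, E., I. Perrigne and Q. Vuong (2000). Optimal nonparametric estimation of first-price auctions. \emph{Econometrica} 68, 525--574.
\item Haile, P. A., H. Hong and M. Shum (2003). Nonparametric tests for common values at first-price sealed-bid auctions. NBER Working Paper 10105.
\item Hendricks, K., J. Pinkse and R. H. Porter (2003). Empirical implications of equilibrium bidding in first-price, symmetric, common value auctions. \emph{Review of Economic Studies} 70, 115--145.
\item Hill, J. B. and A. Shneyerov (2013). Are there common values in first-price auctions? A tail-index nonparametric test. \emph{Journal of Econometrics} 174, 144--164.
\item Hsu, Y.-C., T. Li, C.-A. Liu and H. Takahashi (2026). Testing for monotone equilibrium strategies in games of incomplete information. arXiv:2604.06643.
\item Karlin, S. and Y. Rinott (1980). Classes of orderings of measures and related correlation inequalities. I. Multivariate totally positive distributions. \emph{Journal of Multivariate Analysis} 10, 467--498.
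\item Klemperer, P. (1998). Auctions with almost common values: The `wallet game' and its applications. \emph{European Economic Review} 42, 757--769.
\item Laffont, J.-J. and Q. Vuong (1996). Structural analysis of auction data. \emph{American Economic Review} 86, 414--420.
\item Li, T., I. Perrigne and Q. Vuong (2002). Structural estimation of the affiliated private value auction model. \emph{RAND Journal of Economics} 33, 171--193.
\item Liu, N. and Q. Vuong (2021). Nonparametric test of monotonicity of bidding strategy in first-price auctions. Working paper.
\item Massart, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Annals of Probability} 18, 1269--1283.
\item Milgrom, P. R. and R. J. Weber (1982). A theory of auctions and competitive bidding. \emph{Econometrica} 50, 1089--1122.
\item Reny, P. J. and S. Zamir (2004). On the existence of pure strategy monotone equilibria in asymmetric first-price auctions. \emph{Econometrica} 72, 1105--1125.
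\item Somaini, P. (2020). Identification in auction models with interdependent costs. \emph{Journal of Political Economy} 128, 3820--3871.
\item Syrgkanis, V., E. Tamer and J. Ziani (2017). Inference on auctions with weak assumptions on information. arXiv:1710.03830.
\end{list}}

\newpage
\appendix
\begin{center}{\LARGE\bf Appendix}\end{center}

\section{Preliminaries}\label{app:pre}

A \emph{box} is a product of intervals, some of which may be single points. Conditioning on a box means normalizing the restriction of the density to it. We use three standard properties of a positive continuous density that satisfies (\ref{eq:aff}). The first two also hold for a positive function that satisfies (\ref{eq:aff}) on a finite grid. See Fortuin, Kasteleyn and Ginibre (1971), Karlin and Rinott (1980), and Theorem~5 of Milgrom and Weber (1982).
\begin{itemize}
\item[(F1)] Conditional on a box, any two bounded increasing functions have nonnegative covariance.
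\item[(F2)] The conditional mean of a bounded increasing function given a box is increasing in every endpoint of every side of the box.
\item[(F3)] If each coordinate is partitioned into consecutive intervals, the cell probabilities satisfy (\ref{eq:aff}).
\end{itemize}

Let $J_i[\varphi](b)$ and $J_{ij}[\varphi](b)$ be the integrals of $\bm u\mapsto\varphi(b\bm u)$ over the faces $\{u_i=1\}$ and $\{u_i=u_j=1\}$ of $[0,1]^N$. A change of variables gives
\begin{equation}\label{eq:scale}
b\,r_{ij}(b)=\frac{J_{ij}[g](b)}{J_i[g](b)},\qquad w_{ij}(b)=\frac{J_{ij}[v_ig](b)}{J_{ij}[g](b)}.
\end{equation}
Hence $b\,r_{ij}(b)$, $s_{ij}(b)$ and $\xi_i(b)$ extend to $C^1$ functions on $[0,1]$, and the first two are strictly positive there. All three depend continuously on $g$ in the $C^1$ norm, and so does $w_{ij}$ when $v_i$ is $C^1$.

\section{Proofs for Theorems}

The lemmas used here are proved in Appendix~\ref{app:lem}. Lemmas~\ref{lem:foc} and \ref{lem:max} do not depend on any of the theorems.

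\pf{Theorem~\ref{thm:main}}
For any bounded increasing $v_i$ we have $E[v_i\mid B_i=M_i=b]=\sum_js_{ij}(b)w_{ij}(b)$. Thus (C2) is (\ref{eq:foc}) for $v_i=\max_jf_{ij}(b_j)$, and sufficiency follows from Lemma~\ref{lem:foc}.

Conversely, let $(v_i)$ rationalize $\bm G$. Then (C1) holds by definition. By Lemma~\ref{lem:foc}, (\ref{eq:foc}) holds and the $w_{ij}$ are continuous. Lemma~\ref{lem:max} gives a maximum with the same pivotal values and within the same bounds. It satisfies (C2), and it rationalizes $\bm G$ by Lemma~\ref{lem:foc}.

If $v_i$ depends on $b_i$ only, then (\ref{eq:foc}) reads $\xi_i=v_i$. If $f_{ij}=f_i$ for all $j$, then (C2) reads $\xi_i=f_i$. Each is possible exactly when $\xi_i$ is increasing.\done

\pf{Theorem~\ref{thm:ind}}
Fix $i$ and write $w_j=w_{ij}$. The indices $j,k$ range over the rivals of $i$. Equation (\ref{eq:sys1}) is the same as (\ref{eq:foc}).

\step{Necessity}
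By Lemma~\ref{lem:foc}, the pivotal values are Lipschitz and satisfy (\ref{eq:sys1}). Let $P_{-j}=\prod_{k\neq i,j}G_k$. Then $P_{-j}(b)w_j(b)$ is the expectation of $v_i$, with arguments $i$ and $j$ fixed at $b$, times the indicator that the other $N-2$ bids are at most $b$.

Let $a<b$. The event that these bids are at most $a$ contributes at least $P_{-j}(a)w_j(a)$. Their maximum equals $t\in(a,b]$ and is attained by $k$ with density $P_{-j}(t)r_k(t)$. Given this event, the mean of $v_i$ is at least $E[v_i\mid B_i=B_j=B_k=M_i=t]$, which by (F2) is at least $w_j(t)\vee w_k(t)$. Therefore
\[
(P_{-j}w_j)'\geq P_{-j}\sum_{k\neq j}r_k\,(w_j\vee w_k)\quad\text{almost everywhere,}
\]
and this is (\ref{eq:sys2}).

\step{Sufficiency}
Let $(w_j)$ solve the system, with $\underline w\leq w_j\leq\overline w$. By Lemma~\ref{lem:foc} it is enough to find a bounded increasing value function with these pivotal values. For increasing $f_j$ with values in $[\underline w,\overline w]$, let $\tilde v=\max_jf_j(b_j)$ and
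\[
\Phi_b(c)=E[\,c\vee\tilde v(\bm B)\mid M_i\leq b\,].
\]
This function is continuous in $(b,c)$, is increasing in $c$, and satisfies $\Phi_b(\overline w)=\overline w$. It depends on the $f_j$ only through their values on $[0,b)$. By independence and the monotonicity of $f_k$,
\begin{equation}\label{eq:phi}
E[\,c\vee\tilde v(\bm B)\mid B_k=M_i=b\,]=\Phi_b(c\vee f_k(b)).
\end{equation}
In particular, the pivotal values of $\tilde v$ are $\Phi_b(f_j(b))$.

Fix $K$ and let $t_m=m2^{-K}$. We construct step functions $f_j$, with $f_j=\underline w$ on $[0,t_1)$ and $f_j(1)=\overline w$. Suppose that they are defined on $[0,t_m)$, where $t_m<1$, and that
\begin{equation}\label{eq:inv}
\Phi_{t_m}(f_j(t_m-))\leq w_j(t_m)\quad\text{for all }j.
\end{equation}
This holds for $m=1$. Choose $c_j\in[f_j(t_m-),\overline w]$ with $\Phi_{t_m}(c_j)=w_j(t_m)$, and set $f_j=c_j$ on $[t_m,t_{m+1})$.

Let $u_j(b)=\Phi_b(c_j)$ and $P=\prod_{k\neq i}G_k$. On $(t_m,t_{m+1})$, (\ref{eq:phi}) gives $(Pu_j)'=P\sum_kr_k(u_j\vee u_k)$, so
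\[
u_j'=\sum_kr_k(u_k-u_j)^+ .
\]
The Lipschitz function $\max_j(u_j-w_j)$ vanishes at $t_m$. At almost every $b$ its derivative equals $u_j'-w_j'$ for a maximizing index $j$. For that index, $u_k-u_j\leq w_k-w_j$ for all $k$, so the derivative is nonpositive by (\ref{eq:sys2}). This proves (\ref{eq:inv}) at $t_{m+1}$ if $t_{m+1}<1$, and the construction continues.

For each $K$, the pivotal values of $\tilde v$ equal $w_j$ at all interior grid points. By Helly's selection theorem, the $f_j$ converge pointwise along a subsequence as $K\to\infty$. By bounded convergence, the pivotal values of the limit equal $w_j$ at all dyadic points of $(0,1)$. They are increasing and $w_j$ is continuous, so they equal $w_j$ everywhere.\done

\pf{Theorem~\ref{thm:test}}
Fix $i$ and let $P=\prod_{j\neq i}G_j$. We have $P'>0$ on $(0,1)$ and
\[
\int_0^b(\bar v-\xi_i)\,dP=(\bar v-b)P(b),\qquad \int_0^b\Pi_i(\bm t|\cdot)\,dP=\prod_{j\neq i}G_j(b\wedge t_j).
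\]
Hence $\mu$ satisfies Lemma~\ref{lem:dual}(a) if and only if it makes the supremum in the definition of $\Delta$ zero. The map $\bm t\mapsto\prod_jG_j(\cdot\wedge t_j)$ is continuous from a compact set into $C[0,1]$, so the infimum over $\mu$ is attained. Thus $H_0$ holds if and only if $\Delta=0$.

A product of numbers in $[0,1]$ changes by at most the sum of the changes in its factors. Therefore $|\widehat\Delta-\Delta|\leq2\bar v(N-1)\max_j\|\widehat G_j-G_j\|_\infty$. Massart (1990) shows that $\Pr(\|\widehat G_j-G_j\|_\infty>\epsilon)\leq2e^{-2L\epsilon^2}$. A union bound gives $\Pr(|\widehat\Delta-\Delta|>c_L(\gamma))\leq\gamma$ for all $\gamma\in(0,1)$. Taking $\gamma=\alpha$ proves (a), and taking $\gamma=\beta$ proves (b).\done

\pf{Theorem~\ref{thm:sep}}

\step{Step 1 (Bid distributions)}
Let $a_1,\ldots,a_N$ be smooth increasing functions on $[0,1]$ that equal $b/(2N-2)$ near zero. Suppose that $a_1\leq a_2\leq a_3$ and that $a_j=a_1$ for $j\geq4$. On $(0,1]$ define
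\[
H=\sum_j\frac1{a_j},\quad D=H\sum_ja_j-(N-2)^2,\quad r_j=\frac{H-(N-2)/a_j}{D},\quad R=\frac{2H}{D},\quad c=\frac{2(N-2)}{D}.
\]
The Cauchy--Schwarz inequality gives $D>0$. Since $H>(N-2)/a_1$, every $r_j$ is positive and $c/R<a_1$. Direct calculation gives
\[
\sum_jr_j=R,\qquad a_j(R-2r_j)=c,\qquad \sum_jr_ja_j=1-c,
\]
and consequently
\begin{equation}\label{eq:wal}
\sum_{j\neq i}r_j(a_i+a_j)=a_i(R-2r_i)+\sum_jr_ja_j=1 .
\end{equation}
Near zero, $r_j=1/b$. Thus $G_j(b)=\exp(-\int_b^1r_j)$ is linear near zero and has a smooth positive density $g_j$ on $[0,1]$. Let $g^0=\prod_jg_j$.

\step{Step 2 (Signals)}
Near zero, the function $q=\frac{N-2}{N+2}a_1$ solves the linear equation $2q'=c-Rq$. Extend this solution to $[0,1]$. We have $q<a_1$ on $(0,1]$, because at a first point of equality $c/R<a_1$ would give $q'<0\leq a_1'$. Define
\[
m_j(b)=\int_0^br_j(a_j+q),\qquad h_j=m_j+a_j+q .
\]
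Each $h_j$ is smooth and is linear near zero, and
\[
h_j'=a_j'+r_ja_j+\frac c2\Big(1-\frac q{a_j}\Big)>0 .
\]
Since $(G_jm_j)'=g_jh_j$, we have $m_j(b)=E[h_j(B_j)\mid B_j\leq b]$. Also $\sum_jm_j'=1-c+Rq=1-2q'$, so $\sum_jm_j=b-2q$. The common value $v(\bm b)=\sum_jh_j(b_j)$ therefore has pivotal values
\[
w_{ij}=\sum_km_k+(a_i+q)+(a_j+q)=b+a_i+a_j .
\]
By (\ref{eq:wal}) and Lemma~\ref{lem:foc}, $v$ rationalizes $g^0$ with unique best responses. Taking $X_j=h_j(B_j)$, with strategies $h_j^{-1}$, proves (a).

\step{Step 3 (Failure of monotonicity)}
We have
\[
\xi_1(b)-b=\frac1{R-r_1}=\frac{D}{H+(N-2)/a_1}.
\]
Let $b'=1/2$ and $b''=1/2+1/(4N)$. For $\epsilon\in(0,1)$, choose the functions in Step~1 so that $(a_1,a_2,a_3)$ equals $(\epsilon,\epsilon,1)$ at $b'$ and $(\epsilon,\sqrt\epsilon,1)$ at $b''$. As $\epsilon\to0$, the display tends to $(N-1)/(2N-3)$ at $b'$ and to $1/2$ at $b''$. Hence
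\[
\xi_1(b')-\xi_1(b'')\to\frac1{4N-6}-\frac1{4N}>0 .
\]
Fix $\epsilon$ so small that $\xi_1(b')>\xi_1(b'')$.

\step{Step 4 (Neighborhood)}
For a density $g$ near $g^0$, let $e_i(b)=\xi_i(b)-E[v\mid B_i=M_i=b]$, with both terms computed under $g$. By (\ref{eq:scale}), $e_i\to0$ in $C^1[0,1]$ as $g\to g^0$ in $C^1$. In a small neighborhood, $v_i(\bm b)=v(\bm b)+e_i(b_i)$ therefore has positive partial derivatives, and it satisfies (\ref{eq:foc}) by construction. If $g$ is affiliated, these values rationalize it by Lemma~\ref{lem:foc}. The inequality $\xi_1(b')>\xi_1(b'')$ also persists, so Theorem~\ref{thm:main} excludes private values.\done

\pf{Theorem~\ref{thm:cv}}
With a pure common value, $w_{ij}=w_{ji}$. Multiplying (\ref{eq:sys1}) by $r_i$ gives the three equations $r_ir_j(w_{ij}-b)+r_ir_k(w_{ik}-b)=r_i$, whose unique solution is $w_{ij}=\omega_{ij}$. Applying (\ref{eq:sys2}) to bidders $i$ and $j$ gives (\ref{eq:cv}) almost everywhere, and hence everywhere by continuity.

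Conversely, assume (\ref{eq:cv}). By Appendix~\ref{app:pre}, the $\omega_{ij}$ are $C^1$ on $[0,1]$ and vanish at zero. They are increasing, as is $\omega^*$, and (\ref{eq:cv}) can be written as
\begin{equation}\label{eq:cv2}
(G_k\omega_{ij})'\geq g_k\,\omega^* .
\end{equation}
It follows that $E[\omega^*(B_k)\mid B_k\leq b]\leq\omega_{ij}(b)\leq\omega^*(b)$. For $b>0$, the equation
\[
E[\,c\vee\omega^*(B_k)\mid B_k\leq b\,]=\omega_{ij}(b)
\]
therefore has a largest solution $c=f_{ij}(b)\in[0,\omega^*(b)]$. This solution equals $\omega^*(b)$ for a pair that attains $\omega^*(b)$. Put $f_{ij}(0)=0$. For $b<b'$ and $c=f_{ij}(b)$, (\ref{eq:cv2}) gives
\[
\int_0^{b'}(c\vee\omega^*)\,dG_k=G_k(b)\omega_{ij}(b)+\int_b^{b'}\omega^*\,dG_k\leq G_k(b')\omega_{ij}(b'),
\]
so $f_{ij}$ is increasing.

Let $v(\bm b)=\max_{i<j}f_{ij}(b_i\wedge b_j)$. When $b_i=b_j=b\geq b_k$, this equals $f_{ij}(b)\vee\omega^*(b_k)$. The pivotal values of $v$ are thus the $\omega_{ij}$, and $v$ rationalizes $\bm G$ by Lemma~\ref{lem:foc}.\done

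\section{Proofs for Lemmas}\label{app:lem}

\pf{Lemma~\ref{lem:foc}}
We drop the index $i$ from $v_i$, $U_i$, $P_i$ and the related functions. Let
\[
w_j(x,t)=E[v\mid B_i=x,\ B_j=M_i=t],\qquad \bar w(x,t)=E[v\mid B_i=x,\ M_i\leq t].
\]
By (F2), both are increasing in $(x,t)$, and $w_j(x,t)\geq\bar w(x,t)$. The function $r_j(x,t)$ is increasing in $x$. Indeed, for $x'>x$ the ratio $\psi=g(x',\cdot)/g(x,\cdot)$ is increasing in the rivals' bids, so (F2) gives
\[
\frac{r_j(x',t)}{r_j(x,t)}=\frac{E[\psi\mid B_i=x,\ B_j=M_i=t]}{E[\psi\mid B_i=x,\ M_i\leq t]}\geq1 .
\]
A bid below $0$ yields the same payoff as $0$, and a bid above $1$ yields less than $1$. For $b\in[0,1]$,
\begin{equation}\label{eq:U}
U(b|x)=\int_0^bP(t|x)\Big\{\sum_jr_j(x,t)\big(w_j(x,t)-t\big)-1\Big\}\,dt .
\end{equation}

\step{Step 1 (Necessity)}
The value $w_j(x,t)$ lies between $w_j(t)$ and $w_j(x)$. The integrand in (\ref{eq:U}) is therefore continuous at $t=x$ whenever all the increasing functions $w_j(\cdot)$ are continuous at $x$. This excludes only countably many $x$. At any other interior $x$, optimality forces the integrand to vanish at $t=x$, which is (\ref{eq:foc}).

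\step{Step 2 (Regularity)}
Assume from now on that (\ref{eq:foc}) holds almost everywhere. If it holds at $b<b'$, then
\[
\sum_js_j(b')\big(w_j(b')-w_j(b)\big)=\xi(b')-\xi(b)-\sum_j\big(s_j(b')-s_j(b)\big)w_j(b).
\]
The terms on the left are nonnegative, the $s_j$ are bounded away from zero, and the right side is at most a constant times $b'-b$. Each $w_j$ is thus Lipschitz on a dense set and, being monotone, on $(0,1)$. Hence (\ref{eq:foc}) holds everywhere, and $U(\cdot|x)$ has derivative zero at $x$ for every $x\in(0,1)$.

\step{Step 3 (Pivotal values are at least the bid)}
Let $\pi(b)=\bar w(b,b)-b$. Since $U(b|x)=P(b|x)(\bar w(x,b)-b)$, the derivative of $b\mapsto\bar w(x,b)-b$ at $b=x$ is $-\rho(x)\pi(x)$. As $\bar w$ is increasing in its first argument,
\[
\liminf_{h\downarrow0}\frac{\pi(x+h)-\pi(x)}h\geq-\rho(x)\pi(x).
\]
The function $\pi(b)+b$ is increasing, so its Stieltjes measure dominates its almost-everywhere derivative. Hence $d\pi\geq-\rho\pi\,db$, and $\pi(b)\exp(-\int_b^1\rho)$ is increasing. It tends to zero as $b\to0$, because $\pi$ is bounded and $b\rho(b)$ is bounded away from zero. Therefore $\pi\geq0$, and $w_j(b)\geq\bar w(b,b)\geq b$.

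\step{Step 4 (Global optimality)}
For $t<x$, Step~3 and the monotonicity in $x$ give
\[
r_j(x,t)\big(w_j(x,t)-t\big)\geq r_j(x,t)\big(w_j(t)-t\big)\geq r_j(t)\big(w_j(t)-t\big).
\]
For $t>x$ both inequalities are reversed. By (\ref{eq:foc}), the right-hand terms sum to one. The integrand in (\ref{eq:U}) is thus nonnegative below $x$ and nonpositive above it, which proves (\ref{eq:br}). If $v$ is strictly increasing in $b_i$, then $w_j(x,t)$ is strictly increasing in $x$. The signs are then strict and the maximizer is unique.\done

\medskip
We prove Lemma~\ref{lem:max} first on a finite grid $\mathcal K=\{0,\ldots,K\}^n$. Let $\bm u_0=\bm 0,\bm u_1,\ldots,\bm u_{nK}=(K,\ldots,K)$ be a path in which $\bm u_m$ is obtained from $\bm u_{m-1}$ by raising coordinate $j_m$ by one, to the value $t_m$. Put $A_0=\mathcal K$ and
\[
A_m=\{\bm a\in\mathcal K:a_{j_m}\geq t_m\}\quad(m\geq1),\qquad F_m=\{\bm a\in A_m:\bm a\leq\bm u_m\}\quad(m\geq0).
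\]
Thus $F_m$ is the face that step $m$ adds to the box $\{\bm a\leq\bm u_{m-1}\}$. Note that $\bm u_k\in A_l$ if and only if $l\leq k$.

\begin{lemma}\label{lem:grid}
For $0\leq m\leq nK$, let $p_m$ be a positive function on $\mathcal K$ that satisfies (\ref{eq:aff}), and let $v_m:\mathcal K\to[0,1]$ be increasing. Suppose that $v_k\leq v_m$ and that $p_m/p_k$ is increasing whenever $k\leq m$. Then there are constants $c_m\in[0,1]$ such that $y=\max_mc_m1_{A_m}$ satisfies $\sum_{F_m}(v_m-y)p_m=0$ for all $m$.
\end{lemma}

\pf{Lemma~\ref{lem:grid}}
Write $y_m=\max_{k\leq m}c_k1_{A_k}$. Since $F_m$ is disjoint from $A_l$ for $l>m$, we have $y=y_m$ on $F_m$. We choose the constants in order so that
\begin{equation}\label{eq:H}
\sum_{F_m}(v_m-y_m)\,\psi\,p_m\geq0\quad\text{for every increasing }\psi:F_m\to\mathbb R .
\end{equation}
Taking $\psi=\pm1$ then proves the lemma. For $m=0$, set $c_0=v_0(\bm 0)$. Now let $m\geq1$, and assume (\ref{eq:H}) for all smaller indices.

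\step{Step 1 (Upper level sets of $y_{m-1}$)}
We claim that for every $c\in\mathbb R$ and every increasing $\psi\geq0$ on $F_m$,
\begin{equation}\label{eq:up}
\sum_{F_m\cap\{y_{m-1}>c\}}(v_m-y_{m-1})\,\psi\,p_m\geq0 .
\end{equation}
Let $S=\{k<m:c_k>c\}$. The set $F_m\cap\{y_{m-1}>c\}$ is partitioned by
\[
Q_k=\{\bm a\in F_m\cap A_k:\ \bm a\notin A_l\text{ for all }l\in S\text{ with }l>k\},\qquad k\in S .
\]
Let $\bm a\in Q_k$. Any index $l$ with $k<l<m$ and $\bm a\in A_l$ has $c_l\leq c<c_k$. Also $\bm u_k\in A_l$ for all $l\leq k$. Hence
\[
y_{m-1}(\bm a)=y_k(\bm a)=y_k(\bm a\wedge\bm u_k).
\]
Moreover $\bm a\wedge\bm u_k\in F_k$ and $v_m(\bm a)\geq v_k(\bm a\wedge\bm u_k)$. It follows that
\[
\sum_{Q_k}(v_m-y_{m-1})\psi p_m\geq\sum_{F_k}(v_k-y_k)\,\chi\,p_k,\qquad
\chi(\bm z)=\sum_{\bm a\in Q_k:\ \bm a\wedge\bm u_k=\bm z}\psi(\bm a)\frac{p_m(\bm a)}{p_k(\bm z)} .
\]
By (\ref{eq:H}) for the index $k$, it is enough to show that $\chi$ is increasing on $F_k$.

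Take $\bm z\leq\bm z'$ in $F_k$ and $\bm a\in Q_k$ with $\bm a\wedge\bm u_k=\bm z$, and put $\bm a'=\bm a\vee\bm z'$. Since $\bm z'\leq\bm u_k\leq\bm u_m$ and $\bm z'$ belongs to no $A_l$ with $l>k$, we have $\bm a'\in Q_k$. Also $\bm a'\wedge\bm u_k=\bm z'$ and $\bm a\wedge\bm z'=\bm z$. The last identity gives $\bm a'=\bm a+\bm z'-\bm z$, so the map $\bm a\mapsto\bm a'$ is injective. By (\ref{eq:aff}) and the monotonicity of $p_m/p_k$,
\[
\frac{p_m(\bm a')}{p_m(\bm a)}\geq\frac{p_m(\bm z')}{p_m(\bm z)}\geq\frac{p_k(\bm z')}{p_k(\bm z)} .
\]
Since $\psi(\bm a')\geq\psi(\bm a)\geq0$, each term of $\chi(\bm z)$ is at most a distinct term of $\chi(\bm z')$. All terms are nonnegative, so $\chi(\bm z)\leq\chi(\bm z')$. This proves (\ref{eq:up}).

\step{Step 2 (Choice of $c_m$)}
The continuous function $c\mapsto\sum_{F_m}(v_m-c\vee y_{m-1})p_m$ is nonpositive at $c=1$. It is nonnegative at $c=0$, by (\ref{eq:up}) with threshold $-1$ and $\psi=1$. Let $c_m\in[0,1]$ be a zero of it, so that
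\begin{equation}\label{eq:zero}
\sum_{F_m}(v_m-y_m)p_m=0 .
\end{equation}

\step{Step 3 (Completing the induction)}
Let $\psi$ be increasing on $F_m$, and let $Q=F_m\cap\{y_{m-1}\leq c_m\}$. On $F_m\setminus Q$ we have $y_m=y_{m-1}$. If $Q$ is empty, (\ref{eq:H}) follows from (\ref{eq:zero}) and from (\ref{eq:up}) applied to $\psi-\min\psi$ with $c=c_m$.

Otherwise, $Q$ consists of the points of $F_m$ that lie in no $A_k$ with $k<m$ and $c_k>c_m$. Each such requirement bounds one coordinate from above, so $Q=\{\bm a\in F_m:\bm a\leq\bm q\}$ for some $\bm q\in Q$. For these indices $k$ we have $\bm q\notin A_k$, so $\bm a\vee\bm q\in A_k$ if and only if $\bm a\in A_k$. Hence $y_m(\bm a)=y_m(\bm a\vee\bm q)$ on $F_m$.

Partition $F_m$ into the level sets of the map $\bm a\mapsto\bm a\vee\bm q$. These are boxes, and $Q$ is the one that contains the least point of $F_m$. On each of them $y_m$ is constant, so $v_m-y_m$ is increasing. Let $\bar\psi(\bm a)$ be the $p_m$-weighted mean of $\psi$ over the box that contains $\bm a$. The endpoints of that box increase with $\bm a$, so $\bar\psi$ is increasing by (F2). Its minimum $\gamma$ is its value on $Q$. Applying (F1) on each box and then (\ref{eq:zero}),
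\[
\sum_{F_m}(v_m-y_m)\psi p_m\ \geq\ \sum_{F_m}(v_m-y_m)\bar\psi p_m\ =\sum_{F_m\setminus Q}(v_m-y_{m-1})(\bar\psi-\gamma)p_m .
\]
The last sum is nonnegative by (\ref{eq:up}) with $c=c_m$. This proves (\ref{eq:H}).\done

\pf{Lemma~\ref{lem:max}}
The claim is trivial for constant $v_i$, so rescale $v_i$ to have infimum $0$ and supremum $1$. Label the rivals $1,\ldots,n$, where $n=N-1$, and write $w_j=w_{ij}$. Divide $[0,1]$ into consecutive intervals $I_0,\ldots,I_K$ of length $h=1/(K+1)$.

Let $p(t,\bm a)$ be the probability that $B_i\in I_t$ and $B_j\in I_{a_j}$ for every rival $j$. Let $V(t,\bm a)$ be the conditional mean of $v_i$ on this cell. By (F3), $p$ satisfies (\ref{eq:aff}), and by (F2), $V$ is increasing. Take the path that raises the coordinates in the cyclic order $1,\ldots,n,1,\ldots$, so that $t_m=\lceil m/n\rceil$, with $t_0=0$.

Lemma~\ref{lem:grid} applies to $p_m=p(t_m,\cdot)$ and $v_m=V(t_m,\cdot)$. Each $A_m$ restricts at most one coordinate. The resulting $y$, viewed as a step function of the bids, therefore has the form $\max_jf_j^K(b_j)$ with increasing $f_j^K:[0,1]\to[0,1]$. Let $w_j^K$ denote its pivotal values.

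For $1\leq t<K$ and $m=(t-1)n+j$, the lemma says that $v_i$ and $y$ have the same conditional mean on the box
\[
\{B_i\in I_t,\ B_j\in I_t,\ B_k\leq(t+1)h\text{ for }k<j,\ B_k\leq th\text{ for }k>j\}.
\]
By (F2), this mean lies both in $[w_j(th),w_j((t+1)h)]$ and in $[w_j^K(th),w_j^K((t+1)h)]$. Pivotal values are increasing, so for any $0<b<b'<1$ and all large $K$,
\[
w_j(b)\leq w_j^K(b')\qquad\text{and}\qquad w_j^K(b)\leq w_j(b').
\]
By Helly's selection theorem, along a subsequence every $f_j^K$ converges pointwise to an increasing function $f_{ij}$. By bounded convergence, $w_j^K\to\tilde w_{ij}$ pointwise. The two inequalities give $w_j(b-)\leq\tilde w_{ij}(b)\leq w_j(b+)$ for every $b\in(0,1)$.\done

\pf{Lemma~\ref{lem:dual}}
Assume $H_0$. For $\bm b\in(0,1)^N$ and $\beta=\min_kb_k$, Lemma~\ref{lem:foc} gives $v_i(\bm b)\geq v_i(\beta,\ldots,\beta)\geq w_{ij}(\beta)>0$. We may therefore replace $v_i$ by $v_i\vee0$. By Theorem~\ref{thm:main}, we may then take $v_i=\max_jf_{ij}(b_j)$ with $0\leq f_{ij}\leq\bar v$.

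Let $t_j(z)=\sup\{b:f_{ij}(b)\leq z\}$, with $\sup\emptyset=0$. Unless $b$ equals one of the $t_j(z)$,
\[
\Pr(v_i\leq z\mid B_i=M_i=b)=\Pi_i(\bm t(z)|b).
\]
Integrating over $z\in[0,\bar v]$ and using Fubini's theorem gives (a), where $\mu$ is the law of $\bm t(Z)$ for $Z$ uniform on $[0,\bar v]$. Conversely, given $\mu$ as in (a), the increasing function $v_i(\bm b)=\bar v\,\mu\{\bm t:b_j>t_j\text{ for some }j\neq i\}$ satisfies (\ref{eq:foc}) almost everywhere. Then $H_0$ holds by Lemma~\ref{lem:foc}.

By bounded convergence, $\bm t\mapsto\bar v\,\Pi_i(\bm t|\cdot)$ is continuous from $[0,1]^{N-1}$ into $L^2[0,1]$. Its mixtures therefore form a compact convex set. By the separation theorem, $\bar v-\xi_i$ belongs to this set if and only if the inequality in (b) holds for all $\lambda\in L^2[0,1]$. Both sides are continuous in $\lambda$, so a dense set of $\lambda$ suffices.\done

\pf{Lemma~\ref{lem:mono}}
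Part (a) follows from (\ref{eq:foc}), because each $w_{ij}$ is increasing. For part (b), drop the index $i$ and note that $s_j'=\sum_ks_js_k(\log(r_j/r_k))'$. By (\ref{eq:sys2}), $\sum_js_jw_j'\geq\rho\sum_{j<k}s_js_k|w_j-w_k|$. Differentiating (\ref{eq:foc}) then gives, almost everywhere on $I$,
\[
\xi'=\sum_js_jw_j'+\sum_js_j'w_j\ \geq\ \sum_{j<k}s_js_k\,|w_j-w_k|\,\Big\{\rho-\big|(\log(r_j/r_k))'\big|\Big\}\ \geq\ 0 .
\]
Since $\xi$ is continuously differentiable, it is increasing on $I$.\done

\end{document}
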